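\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alo}{\mathrm{alo}}
\newcommand{\loo}{\mathrm{loo}}
\newcommand{\gcv}{\mathrm{gcv}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{Approximate Leave-One-Out with Discrete Features:\\ A Threshold at $p=n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimator
\begin{equation}\label{eq:main}
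\hat\beta:=\argmin_{\beta\in\R^p}\ \frac12\sum_{j=1}^n(y_j-x_j^\top\beta)^2+\lambda R(\beta)
\end{equation}
when $n$ and $p$ are comparable. The approximate leave-one-out (ALO) formula of Wang, Zhou, Lu, Maleki and Mirrokni estimates its leave-one-out cross validation (LOOCV) risk from a single fit. With Gaussian features, ALO is consistent for every strongly convex $R$. We show that with discrete i.i.d.\ features this remains true for $p\le n$ and fails just beyond that point. For $\pm1$ features and $p\ge n+C$, we construct a smooth, strongly convex regularizer, fixed before the data are drawn, for which ALO exceeds LOOCV by a constant factor. Its fits agree with ridge regression up to $e^{-n/2}$ on every dataset. For a suitable larger alphabet, $p=n+1$ suffices. If $p/n\to\gamma>1$, the limiting ratio of ALO to LOOCV can be any function $\rho(\lambda)\ge1$ on a finite grid, and it can never be below $1$. These examples are nearly as smooth as possible: their Hessians have Lipschitz constant $e^{O(n\log n)}$, while a Lipschitz constant $e^{o(n)}$ implies consistency.
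\end{abstract}

\section{Introduction}

\subsection{Motivation}
LOOCV is a reliable way to estimate the prediction error of \eqref{eq:main} when $p$ is comparable to $n$, but it takes $n$ fits. Rahnama Rad and Maleki \cite{RM} replaced each of these fits by a Newton step, and Wang et al.\ \cite{WZLMM} extended the method to nonsmooth problems. The dual formula of \cite{WZLMM} divides the $i$th residual by the $i$th diagonal entry of the Jacobian of the residual vector. If the response has a density, this Jacobian exists almost surely for every convex regularizer and every design. The formula thus asks nothing of the smoothness of $R$ or of the law of the features.

Bellec \cite{B1,B2} has shown that smoothness is indeed unnecessary: with Gaussian features, strong convexity of $R$ is enough. It is natural to expect that Gaussianity is unnecessary too. Many results in this regime depend on an i.i.d.\ design only through its first two moments, and for ridge regression ALO is exact on every design. We show that the two assumptions cannot be dropped together, and we locate the boundary.
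\begin{itemize}
\item \emph{Dimension.} For $p\le n$, ALO is consistent for every bounded i.i.d.\ design and every strongly convex regularizer (Theorem~\ref{thm:pos}). This fails for $\pm1$ features once $p\ge n+C$, and for another bounded design once $p\ge n+1$ (Theorem~\ref{thm:primal}).
\item \emph{Size and sign of the error.} If $p/n\to\gamma>1$, the possible limits of the ratio of ALO to LOOCV on a grid of tuning parameters are exactly the functions with values in $[1,\infty)$ (Theorems~\ref{thm:dual} and~\ref{thm:onesided}). In particular, ALO can be made to select any point of the grid.
\item \emph{Smoothness.} For $p>n$, ALO is consistent if $R$ is strongly convex and $\nabla^2R$ has Lipschitz constant $L$ with $(p-n)\log L=o(n^2)$ (Theorem~\ref{thm:pos}). Here $o(n^2)$ cannot be replaced by $O(n^2)$.
\end{itemize}

The threshold comes from the dual problem. The gradient of $R$ at the fit lies in the row space of the design matrix. When $p>n$ and the features are discrete, there are finitely many possible row spaces, any two meet in a null set, and a typical one determines its rows. A regularizer chosen in advance can therefore have, at the fitted point, a curvature adapted to the individual observations. When $p\le n$, the row space is all of $\R^p$ and the fit reveals too little about the design.

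\subsection{Other Related Work}
In the proportional regime, the accuracy of ALO has been established for smooth regularizers \cite{RM,XMRH}, for the elastic net \cite{AZRM}, and for blockwise nonsmooth penalties \cite{Lin}. The closest work is Bellec's. For Gaussian features and losses with a bounded Lipschitz derivative, \cite{B2} proves that ALO is within $O(n^{-1/2})$ of LOOCV for every strongly convex regularizer. For the squared loss, \cite[Proposition 2.1]{B1} uses rotational invariance to show that the diagonal of the Jacobian is nearly constant. The guarantees in \cite{AZRM,Lin,B1,B2} all assume Gaussian features. In fixed dimension, Wilson, Kasy and Mackey \cite{WKM} showed that nonsmoothness can slow the convergence of Newton-type approximations. We know of no earlier example of inconsistency with i.i.d.\ entries and a strongly convex regularizer.

Several of our ingredients come from elsewhere. Odlyzko \cite{Od} and Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed that the span of random sign vectors typically contains no other sign vector. We run Odlyzko's argument modulo a prime, using the Fourier method of Hal\'asz \cite{Ha}. Recovering a binary matrix from one combination of its rows is known in cryptography as the hidden subset sum problem \cite{NS}. Changing a derivative, but hardly the function, by fine oscillation is a standard device in the calculus of variations \cite{BJ}. The determinantal law in Appendix~\ref{app:neg} is of the kind used in volume sampling \cite{DW}. Finally, the idea of freezing the curvature of $R$ by fixing the fitted subgradient is from \cite{B1,B2}. We replace the exact Gaussian conditioning used there by a density bound.

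\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The matrix $X\in\R^{n\times p}$ has rows $x_i^\top$, and $X_{-i}$ is $X$ without row $i$. We put $G=XX^\top$ and let $s_{\min}(X)$ be the smallest of the $\min(n,p)$ singular values of $X$. The Fenchel conjugate of $f$ is $f^*$. Scalar functions act on vectors coordinatewise. Positive constants $c,C$ do not depend on $n$ and may change from line to line, and $n$ is always large. ``With high probability'' (w.h.p.) means with probability tending to $1$.

\section{Preliminaries}

\subsection{Problem Description}
Throughout, $p/n\to\gamma\in(0,\infty)$ and
\[
y=X\beta^*+\sigma z,\qquad z\sim N(0,I_n)\text{ independent of }X,\qquad \|\beta^*\|\le K\sqrt n .
\]
The entries of $\sqrt n\,X$ are independent copies of a variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $|\xi|\le K$. The constants $\sigma,K>0$ and a finite grid $\Lambda\subset(0,\infty)$ of tuning parameters are fixed.

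A \emph{regularizer} is a deterministic convex function $R:\R^p\to[0,\infty)$ with $R(0)=0$. It may depend on $n$. It is \emph{$\mu$-strongly convex} if $R-\frac\mu2\|\cdot\|^2$ is convex.

Let $\theta=y-X\hat\beta$ and $J=\partial\theta/\partial y$, and let $\hat\beta^{/i}$ be the fit without observation $i$. The exact and approximate leave-one-out residuals are
\[
r_i=y_i-x_i^\top\hat\beta^{/i},\qquad \tilde r_i=\theta_i/J_{ii}.
\]
The second expression is the dual formula of \cite{WZLMM}. For twice differentiable $R$ it coincides with their primal formula and with that of \cite{RM}, so our examples apply to all three. We compare LOOCV with ALO and with generalized cross validation (GCV):
\[
\loo_\lambda=\frac1n\sum_i r_i^2,\qquad
\alo_\lambda=\frac1n\sum_i\tilde r_i^2,\qquad
\gcv_\lambda=\frac{\|\theta\|^2/n}{(\tr J/n)^2}.
\]

\subsection{The Dual Problem and the Row Space}
The residual vector satisfies
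\begin{equation}\label{eq:dual}
\theta=\argmin_{\vartheta\in\R^n}\ \tfrac12\|\vartheta-y\|^2+\lambda R^*(X^\top\vartheta/\lambda),
\qquad X^\top\theta\in\lambda\,\partial R(\hat\beta).
\end{equation}
Hence $\theta$ is a $1$-Lipschitz function of $y$ that vanishes at $y=0$. It depends on $R^*$ only through the restriction of $R^*$ to the row space $V(X)$. Our examples work in each of the following settings.
\begin{description}
\item[(D1)] The law of $\xi$ is fixed and supported on finitely many integer multiples of some $\kappa>0$, and $p\ge n+C_1n/\log n$. Here $C_1$ is a large constant depending only on this law.
\item[(D2)] $\xi$ is uniform on $\{-1,1\}$ and $p\ge n+C_2$, where $C_2$ is a large absolute constant.
\item[(D3)] $\xi$ is uniform on $\{\pm\kappa\alpha_1,\dots,\pm\kappa\alpha_{n^5}\}$ and $p\ge n+1$. Here the $\alpha_j\in[1,2]$ are algebraically independent over $\mathbb{Q}$, and $\kappa$ normalizes the variance.
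\end{description}

Let $\mathcal A\subset\R^p$ be the finite set of possible rows, and let $C_0,c_0$ be the constants of fact (F1) in Appendix~\ref{app:aux}. Let $\mathcal X$ be the set of $n\times p$ matrices $X$ with rows in $\mathcal A$ such that
\begin{itemize}
\item $\|X\|\le C_0$ and $s_{\min}(X)\ge n^{-2}$, and also $s_{\min}(X)\ge c_0$ if $\gamma>1$;
\item $V(X)\cap\mathcal A\subset\{0,\pm x_1,\dots,\pm x_n\}$.
\end{itemize}
Two matrices in $\mathcal X$ with the same row space differ only in the order and the signs of their rows. Put $\mathcal V=\{V(X):X\in\mathcal X\}$. The next lemma, proved in Appendix~\ref{app:sep}, says that the row space can be read off from the ridge estimator
\[
b_\lambda=X^\top(G+\lambda I)^{-1}y .
\]

\begin{lemma}\label{lem:sep}
Under (D1), (D2) or (D3) there is a deterministic $\delta=\delta_n\in(0,1]$ such that, w.h.p., $X\in\mathcal X$ and
\[
\dist(b_\lambda,V')\ge10\delta\qquad\text{for all }\lambda\in\Lambda\text{ and all }V'\in\mathcal V\setminus\{V(X)\}.
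\]
One can take $\log(1/\delta)=O(n\log n)$ under (D1) and $\log(1/\delta)=O(n^2)$ under (D2).
\end{lemma}

All the regularizers that we construct satisfy
\begin{equation}\label{eq:close}
\sup_\beta\|\nabla R(\beta)-\beta\|\le\delta e^{-n/2}.
\end{equation}
The optimality condition can be written as $(X^\top X+\lambda I)\hat\beta=X^\top y-\lambda(\nabla R(\hat\beta)-\hat\beta)$. So \eqref{eq:close} implies $\|\hat\beta-b_\lambda\|\le\delta e^{-n/2}$ on every dataset, including the leave-one-out datasets. For prediction and for LOOCV, these estimators behave like ridge regression.

\section{Failure in the Dual Domain}

\subsection{A First Example: A Known Design}
A \emph{profile} is an even, $1$-periodic, $C^\infty$ function $\psi$. We always write $v=\psi''$. Every even, $1$-periodic, $C^\infty$ function $v$ with $\int_0^1v=0$ arises in this way.

Suppose for the moment that $X$ is known in advance and has rank $n$. We can then choose $R$ so that
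\[
R^*(X^\top u)=\tfrac12\|X^\top u\|^2+\varepsilon^2\sum_i\psi(u_i/\varepsilon).
\]
By \eqref{eq:dual}, $u=\theta/\lambda$ satisfies
\begin{equation}\label{eq:dualeq}
y=(\lambda I+G)u+\varepsilon\psi'(u/\varepsilon),\qquad
J=\lambda\big(\lambda I+G+\diag v(u/\varepsilon)\big)^{-1}.
\end{equation}
As $\varepsilon\to0$ the fit converges to the ridge fit, but the Jacobian does not converge. As a function of $y_i$, the residual $\theta_i$ oscillates finely around a straight line. LOOCV sees the slope of that line, whereas ALO divides by the local slope. Since $s\mapsto s^{-2}$ is convex, one expects ALO to be too large.

\subsection{Random Designs}
Lemma~\ref{lem:sep} lets us build this oscillation into a single regularizer for all row spaces at once.

\begin{theorem}\label{thm:dual}
Assume (D1), (D2) or (D3) with $\gamma>1$, and let $\rho:\Lambda\to[1,\infty)$ be any function. There are $C^\infty$ regularizers satisfying \eqref{eq:close} and $cI\preceq\nabla^2R\preceq CI$ such that
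\[
\alo_\lambda/\loo_\lambda\to\rho(\lambda)\quad\text{in probability, for every }\lambda\in\Lambda .
\]
Under (D1), $\nabla^2R$ has Lipschitz constant $e^{O(n\log n)}$.
\end{theorem}

\section{Failure in the Primal Domain}
When $p/n\to1$, the matrix $G$ has eigenvalues near zero, and the perturbation above destroys the convexity of $R^*$. We perturb the primal problem instead. Near the row space of $X$ we take
\[
R(\beta)=\tfrac12\|\beta\|^2+\varepsilon^2\sum_i\psi(x_i^\top\beta/\varepsilon).
\]

\begin{theorem}\label{thm:primal}
Assume (D1), (D2) or (D3), and let $\eta\in(0,1)$. There are $C^\infty$ regularizers satisfying \eqref{eq:close} and $(1-\eta)I\preceq\nabla^2R\preceq(1+\eta)I$, and constants $\rho(\lambda)>1$, such that
\[
\alo_\lambda/\loo_\lambda\to\rho(\lambda)\quad\text{in probability, for every }\lambda\in\Lambda .
\]
The Lipschitz constant of $\nabla^2R$ is $e^{O(n\log n)}$ under (D1) and $e^{O(n^2)}$ under (D2).
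\end{theorem}

Both theorems are proved in Appendix~\ref{app:neg}, which gives explicit formulas for the limits. The proof also shows that $c\le\loo_\lambda\le C$ w.h.p., so a ratio above $1$ means an additive error of constant order.

\begin{remark}
The regularizer of Theorem~\ref{thm:primal} does not depend on $\beta^*$. That of Theorem~\ref{thm:dual} uses the typical size of $\|b_\lambda\|$ to tell the grid points apart, and depends on $\beta^*$ in this way only. Neither depends on $X$ or $y$.
\end{remark}

\begin{remark}
The constant $C_2$ comes from \cite{KKS}. A preprint of Irmatov \cite{Ir} states the corresponding result on spans of sign vectors for all $p\ge n+1$, which would give $C_2=1$. We do not use it.
\end{remark}

\section{Matching Consistency Results}
The examples above have $p>n$ and exponentially rough Hessians, and they make ALO too large. None of these three features can be avoided.

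\begin{theorem}\label{thm:pos}
Fix $\lambda>0$ and $\mu\ge0$. Let $R$ be a $\mu$-strongly convex regularizer, and assume one of the following.
\begin{enumerate}
\item[(a)] $p\le n$, and either $\mu>0$ or $\gamma<1$.
\item[(b)] $p>n$, $\mu>0$, and $\nabla^2R$ or $\nabla^2R^*$ exists and is $L$-Lipschitz, where $L\ge1$ and $(p-n)\log L=o(n^2)$.
\item[(c)] $\mu>0$ and $R(\beta)=\|D\beta\|_1+\frac\mu2\|\beta\|^2$, where $D\in\R^{m\times p}$ and $\log m=o(n)$.
\end{enumerate}
Then $\frac1n\sum_i(\tilde r_i-r_i)^2\to0$ and $\alo_\lambda-\loo_\lambda\to0$ in probability.
\end{theorem}

\begin{theorem}\label{thm:onesided}
Fix $\lambda,\mu>0$. For every $\gamma$ and all $\mu$-strongly convex regularizers,
\[
\alo_\lambda\ge\loo_\lambda-o_P(1)\qquad\text{and}\qquad\gcv_\lambda=\loo_\lambda+o_P(1).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:pos}. The main step is that, for a fixed curvature of $R$, the diagonal of $J$ is uneven with probability only $e^{-cn^2}$. To defeat ALO, the fitted point must therefore carry of order $n^2$ bits of information about $X$.

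\begin{remark}
For the law in (D3), Theorems~\ref{thm:primal} and~\ref{thm:pos}(a) show that ALO is consistent for all strongly convex regularizers exactly when $p\le n$. Condition (b) is also sharp: the examples have $(p-n)\log L=O(n^2)$ under (D2) with $p-n$ bounded, and under (D1) with $p-n=O(n/\log n)$.
\end{remark}

\begin{remark}
In our model with Gaussian $\xi$, ALO is consistent for all strongly convex regularizers and all $\gamma$. Indeed, Lemmas~\ref{lem:res} and~\ref{lem:integrate} below apply unchanged to Gaussian entries, and \cite[Proposition 2.1]{B1} gives $\max_i|J_{ii}-\tr J/n|=O_P(\sqrt{\log n/n})$. Our examples are therefore failures of universality.
\end{remark}

\section{Applications}

\subsection{Parameter Tuning}
\begin{corollary}
Let the features be uniform on $\{\pm n^{-1/2}\}$, let $\gamma>1$, and let $\lambda_0\in\Lambda$. There are smooth, uniformly strongly convex regularizers satisfying \eqref{eq:close} for which, w.h.p., $\lambda_0$ is the unique minimizer of $\alo_\lambda$ over $\Lambda$.
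\end{corollary}
\begin{proof}
W.h.p.\ $c\le\loo_\lambda\le C$ on $\Lambda$. By \eqref{eq:close}, these constants do not depend on $\rho$. Apply Theorem~\ref{thm:dual} with $\rho(\lambda_0)=1$ and $\rho=2C/c$ elsewhere.
\end{proof}
We may take $\lambda_0$ to be the worst point of the grid. By Theorem~\ref{thm:onesided}, GCV still minimizes LOOCV up to $o_P(1)$ in the same problem. Here the individual entries $J_{ii}$ give a worse estimate than their average.

\subsection{Generalized LASSO and Nuclear Norm}
Theorem~\ref{thm:pos} justifies the dual formula of \cite{WZLMM} on bounded i.i.d.\ designs, including discrete ones. If $\gamma<1$, part (a) covers the generalized LASSO with any matrix $D$, the nuclear norm and every other norm, with no added ridge term. For any $\gamma$, part (c) covers the generalized LASSO with a ridge term and $e^{o(n)}$ rows in $D$.

\section{Discussion}
A guarantee for ALO that covers all strongly convex regularizers must either use more about the features than independence, boundedness and their first two moments, or assume $p\le n$. The regularizers that show this are far too large to write down, and Theorem~\ref{thm:pos}(b) shows that their roughness is unavoidable. They limit what can be proved about ALO, and they do not indicate a failure for penalties in common use.

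Two gaps remain. For $\gamma>1$, we locate the critical value of $\log L$ only between the orders $n$ and $n\log n$. Also, our results are for the squared loss with Gaussian noise, and the consistency proofs rely on the response having a density.

\appendix

\section{Auxiliary Results}\label{app:aux}
We use four known facts.
\begin{description}
\item[(F1)] \cite{RV} There are $C_0\ge\sqrt\gamma$ and $c_0>0$, depending only on $K$ and $\gamma$, such that w.h.p.\ $\|X\|\le C_0$ and $s_{\min}(X)\ge n^{-2}$. If $\gamma\ne1$, then $\PP(s_{\min}(X)<c_0)\le e^{-cn}$.
\item[(F2)] \cite{KKS} There is an absolute constant $C_2$ such that, if $n\le p-C_2$, then with probability tending to $1$ as $p\to\infty$ the span of $n$ independent uniform vectors in $\{\pm1\}^p$ contains no element of $\{\pm1\}^p$ other than these vectors and their negatives.
\item[(F3)] \cite{Ta} If $f$ is convex and $1$-Lipschitz on $[-1,1]^N$ and $\zeta\in[-1,1]^N$ has independent coordinates, then $\PP(|f(\zeta)-\E f(\zeta)|>t)\le Ce^{-ct^2}$ with absolute constants.
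\item[(F4)] \cite{BZ} If $f:\R^n\to\R^n$ is Lipschitz and $z\sim N(0,I_n)$, then $\E(z^\top f-\operatorname{div}f)^2=\E\|f\|^2+\E\tr((\nabla f)^2)$. Together with the Gaussian Poincar\'e inequality for $z^\top f$, this gives $\Var(\operatorname{div}f)=O(n)$ when $f$ is $O(1)$-Lipschitz and $\|f(0)\|=O(\sqrt n)$.
\end{description}

In the next lemma and in Appendix~\ref{app:pos} we absorb $\lambda$ into $R$. Let $R$ be $\mu$-strongly convex, with $\mu>0$ or $\gamma<1$. Let $E$ be the event that
\[
\|X\|\le C_0,\qquad s_{\min}(X)\ge n^{-2},\qquad X_{-i}^\top X_{-i}+\mu I\succeq c_1I\ \text{ for all }i .
\]
By (F1) and a union bound, $\PP(E)\to1$ if $c_1>0$ is small enough.

\begin{lemma}\label{lem:res}
On $E$, with all other data fixed, $\theta_i$ is a function of $y_i$ whose difference quotients lie in $[c,1]$, and it vanishes at $y_i=x_i^\top\hat\beta^{/i}$. Hence $c\le J_{ii}\le1$ and $|\theta_i|\le|r_i|$ almost surely on $E$. Moreover, $\E[r_i^4\one_E]\le C$.
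\end{lemma}
\begin{proof}
The leave-$i$-out objective $P_i$ is $c_1$-strongly convex, so $\nabla P_i^*$ is monotone and $c_1^{-1}$-Lipschitz. Optimality gives $\hat\beta=\nabla P_i^*(\theta_ix_i)$ and $\hat\beta^{/i}=\nabla P_i^*(0)$. Therefore
\[
y_i-x_i^\top\hat\beta^{/i}=\theta_i+x_i^\top\big(\nabla P_i^*(\theta_ix_i)-\nabla P_i^*(0)\big).
\]
As a function of $\theta_i$, the right side vanishes at $0$ and has difference quotients in $[1,1+C_0^2/c_1]$. This proves the first claim.

The event $E$ is contained in the event $\{\|X_{-i}\|\le C_0,\ X_{-i}^\top X_{-i}+\mu I\succeq c_1I\}$, which is independent of $(x_i,z_i)$. On this larger event, $c_1\|\hat\beta^{/i}\|^2\le2P_i(0)=\|y_{-i}\|^2$. Now use $r_i=\sigma z_i+x_i^\top(\beta^*-\hat\beta^{/i})$ and the bound $\E(x_i^\top b)^4\le C\|b\|^4/n^2$ for fixed $b$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
The singular value conditions in $\mathcal X$ hold w.h.p.\ by (F1). Write $V=V(X)$.

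\subsection{Design (D1)}
Let $S\subset\mathbb Z$ be the support of $\zeta=\xi/\kappa$, let $S'=S\cup(S-S)$, and let $Z=\sqrt n\,X/\kappa$. Fix a prime $\ell\in[n,2n]$. Reduction modulo $\ell$ is injective on $S'\cup(-S)$.

\paragraph{Step 1: only sparse combinations stay in the alphabet.}
We claim that there is a constant $k_0$ such that, w.h.p., $Z$ has rank $n$ over $\mathbb F_\ell$ and
\begin{equation}\label{eq:sparse}
\text{every }a\in\mathbb F_\ell^n\text{ with }Z^\top a\in(S')^p\text{ has at most }k_0\text{ nonzero entries.}
\end{equation}
Let $\varrho<1$ be the largest atom of $\zeta$. A vector in a given subspace of dimension $j$ is determined by $j$ suitable coordinates. So row $i$ lies in the span of the earlier rows with probability at most $\varrho^{p-i+1}$, and the rank is $n$ except with probability $O(\varrho^{p-n})$.

Let $\Phi(t)=|\E e^{2\pi\mathrm it\zeta/\ell}|$. For two distinct atoms $s,s'$ we have $\Phi(t)\le\exp\{-c\dist(t(s-s')/\ell,\mathbb Z)^2\}$. Let $a_1,\dots,a_k\in\mathbb F_\ell$ be nonzero, with $k\le n$, and let $\zeta_j$ be independent copies of $\zeta$. Fourier inversion and H\"older's inequality give, for every $b\in\mathbb F_\ell$,
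\[
\PP\Big(\sum_ja_j\zeta_j=b\Big)\le\frac1\ell\sum_{t\in\mathbb F_\ell}\prod_j\Phi(a_jt)\le\frac1\ell\sum_{t\in\mathbb F_\ell}\Phi(t)^k\le\frac1\ell+\frac C{\sqrt k}\le\frac{C'}{\sqrt k}.
\]

Suppose that $Z$ has rank $n$ and that $Z^\top a\in(S')^p$, where $a$ has support $I$ of size $k$. Some $k\times k$ submatrix with rows $I$ is invertible. The vector $a$ is determined by this submatrix and the $k$ corresponding entries of $Z^\top a$. There are at most $2^{n+p}|S'|^k$ choices of $I$, of the $k$ columns and of these entries. Given the $k$ columns, each of the other $p-k$ columns independently meets its constraint with probability at most $C'|S'|/\sqrt k$. So such an $a$ exists with probability at most $C_*^p\,k^{-(p-k)/2}$, where $C_*\ge1$ depends only on the law of $\xi$.

Put $k_0=\lceil(2C_*)^4\rceil$. For $k_0<k\le p/2$ this bound is at most $2^{-p}$. For $p/2<k\le n$ it is at most $C_*^{2n}(n/2)^{-(p-n)/2}$, which is at most $2^{-n}$ if $C_1$ is large. Summing over $k$ proves the claim.

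\paragraph{Step 2: the row space determines the rows.}
Except with probability $n^{k_0}|S|^{k_0}e^{-cp}$, every set of $k_0$ rows of $Z$ displays every pattern of $S^{k_0}$ in some column. Assume this and the event of Step 1, and let $x\in S^p\cap V$. The rank of an integer matrix cannot increase modulo $\ell$, so $x=Z^\top a$ over $\mathbb F_\ell$ for some $a$. Its support $I$ has at most $k_0$ elements. Hence the sumset $\sum_{i\in I}a_iS$ is contained in $S$.

If $|I|\ge2$, the Cauchy--Davenport theorem shows that this sumset has at least $2|S|-1>|S|$ elements, which is impossible. If $I$ is empty, then $x=0$. If $I=\{i\}$, then $a_iS=S$. Summing squares gives $(a_i^2-1)\sum_{s\in S}s^2=0$ in $\mathbb F_\ell$, so $a_i=\pm1$ and $x$ is row $i$ of $Z$ up to sign. Thus $X\in\mathcal X$ w.h.p.

\paragraph{Step 3: counting the other row spaces.}
Assume the event of Step 1. Let $W\supset V$ be a subspace of dimension $n+k$, with $k\ge1$. Modulo $\ell$, the vectors of $W\cap S^p$ span a space of dimension at most $n+k$ that contains the row space of $Z$. They therefore lie in at most $\ell^k$ cosets of this row space. Two vectors in the same coset differ by some $Z^\top a\in(S')^p$. By \eqref{eq:sparse}, each coset contains at most $(n\ell)^{k_0}$ of them. Hence $|W\cap S^p|\le n^{Ck}$.

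Now let $V'\in\mathcal V$ satisfy $\dim(V+V')=n+k$. The space $W=V+V'$ is spanned by $V$ and $k$ vectors of $S^p$, and $V'$ is spanned by $n$ vectors of $W\cap S^p$. The number of such $V'$ is thus at most
\begin{equation}\label{eq:count}
|S|^{pk}\,n^{Ckn}\le e^{C'kn\log n}.
\end{equation}

\paragraph{Step 4: distances.}
Fix $X\in\mathcal X$ and $V'$ as in Step 3. By Cramer's rule, $V'^\perp$ has a basis of integer vectors of norm at most $e^{Cn\log n}$. The restriction of $Z$ to $V'^\perp$ has kernel $(V+V')^\perp$, so it has rank $k$. Choose $k$ of the basis vectors as the columns of a matrix $N$ such that $ZN$ has rank $k$. As $ZN$ has integer entries, $\det((ZN)^\top ZN)\ge1$.

Given $X$, the vector $N^\top b_\lambda$ is Gaussian with covariance at least $(c/n)(ZN)^\top ZN$. Its density is therefore at most $(Cn)^{k/2}$. If $\dist(b_\lambda,V')<10\delta$, then all its coordinates are at most $10\delta e^{Cn\log n}$ in absolute value. Hence
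\begin{equation}\label{eq:smallball}
\PP\big(\dist(b_\lambda,V')<10\delta\mid X\big)\le\big(\delta e^{Cn\log n}\big)^k .
\end{equation}
Multiply by \eqref{eq:count} and sum over $k\ge1$. The sum tends to $0$ for $\delta=e^{-C''n\log n}$ with $C''$ large.

\subsection{Design (D2)}
By (F2), $X\in\mathcal X$ w.h.p. The bound \eqref{eq:smallball} still holds, and $|\mathcal V|\le2^{np}$. So $\delta=e^{-Cn^2}$ suffices.

\subsection{Design (D3)}
Except with probability $(np)^2/n^5$, the entries of $X$ involve $np$ different numbers $\alpha_j$. Assume this, remove the common factor $\kappa/\sqrt n$, and regard the $\alpha_j$ as indeterminates. Let $x\in V\cap\mathcal A$. Then all minors of order $n+1$ of the matrix obtained by appending $x$ to $X$ vanish as polynomials.

Write $x=x^{(0)}+\dots+x^{(n)}$. For $i\ge1$, the vector $x^{(i)}$ keeps the entries of $x$ whose variable occurs in row $i$, and $x^{(0)}$ keeps the rest. Grade polynomials by their degrees in these $n+1$ groups of variables. The contributions of the different $x^{(i)}$ to a minor have different multidegrees, so each vanishes separately. Thus appending any $x^{(i)}$ to $X$ gives rank at most $n$ for all values of the variables.

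Since $p\ge n+1$, this forces $x^{(0)}=0$, and it forces $x^{(i)}$ to be proportional to $x_i$ over the field of rational functions. Otherwise the remaining rows, whose variables occur nowhere else in that matrix, could be chosen to give rank $n+1$. As $x_i$ has no zero entry, a nonzero $x^{(i)}$ has full support and equals $x$. So $x$ is proportional to some $x_i$. The entries of both vectors are variables up to sign, and those of $x_i$ are distinct. Unique factorization gives $x=\pm x_i$. Hence $X\in\mathcal X$ w.h.p.

Finally, for $X\in\mathcal X$ and $V'\in\mathcal V\setminus\{V\}$, some unit vector $e\perp V'$ has $Xe\ne0$. Given $X$, the variable $e^\top b_\lambda$ is Gaussian with positive variance, and $\dist(b_\lambda,V')\ge|e^\top b_\lambda|$. There are finitely many pairs $(X,V')$ for each $n$, so a small enough $\delta_n$ works. \qed

\section{Proofs of Theorems~\ref{thm:dual} and~\ref{thm:primal}}\label{app:neg}
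Take $\delta$ from Lemma~\ref{lem:sep} and put $\varepsilon=\delta e^{-n}$. We first build the regularizers. We then find the law of the phases of the oscillation at the fit, and use it to evaluate ALO.

\subsection{Construction of the Regularizers}
\begin{lemma}\label{lem:glue}
Consider finitely many sets $U\subset\R^p$, at distance at least $10\delta$ from each other and from the origin. Attach to each a matrix $A_U\in\R^{n\times p}$ with $\|A_U\|\le C$ and a profile $\psi_U$ from a fixed finite list. There is a $C^\infty$ function $h$, vanishing near $0$, with the following properties.
\begin{enumerate}
\item Within distance $\delta$ of $U$, it equals $\Psi_U(b)=\varepsilon^2\sum_i\psi_U((A_Ub)_i/\varepsilon)$.
\item $\sup\|\nabla h\|\le\delta e^{-n/2}$, and $\nabla^2h$ is $(C/\varepsilon)$-Lipschitz.
\item Uniformly in $b$, the matrix $\nabla^2h(b)$ is within $o(1)$ of $sA_U^\top\diag(\psi_U''(A_Ub/\varepsilon))A_U$ for some $U$ and some $s\in[0,1]$.
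\end{enumerate}
\end{lemma}
\begin{proof}
Convolve the indicator of the $2\delta$-neighborhood of $U$ with a product of $p$ copies of a fixed smooth bump density, rescaled to $[-\delta/\sqrt p,\delta/\sqrt p]$. The result $\chi_U$ takes values in $[0,1]$, equals $1$ within distance $\delta$ of $U$, and vanishes beyond distance $3\delta$. For $j\le3$, its $j$th derivative has norm at most $(Cp/\delta)^j$.

Put $h=\sum_U\chi_U\Psi_U$. The summands have disjoint supports. The derivatives of $\Psi_U$ of orders $0,1,2,3$ are bounded by $Cn\varepsilon^2$, $C\sqrt n\,\varepsilon$, $C$ and $C/\varepsilon$. In the Leibniz formula for a derivative of $\chi_U\Psi_U$ of order $j\le3$, the terms that differentiate $\chi_U$ are at most $n^C(\varepsilon/\delta)\varepsilon^{2-j}$. Since $\varepsilon/\delta=e^{-n}$, the claims follow.
\end{proof}

For $V\in\mathcal V$ put
\[
U_V=\{b\in V:\dist(b,V')\ge10\delta\text{ for all }V'\in\mathcal V\setminus\{V\}\}.
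\]
These sets are at distance at least $10\delta$ from each other and from the origin. By Lemma~\ref{lem:sep}, w.h.p.\ $b_\lambda\in U_{V(X)}$. Below, the matrix attached to $V$ is defined from some $X\in\mathcal X$ with row space $V$. The function $\Psi_U$ does not depend on this choice, because profiles are even and $X$ is unique up to a signed permutation of its rows.

\paragraph{The primal construction (Theorem~\ref{thm:primal}).}
Use the sets $U_V$, the matrices $A=X$, and the profile with
\[
v(s)=v_0\cos(2\pi s),\qquad v_0=\tfrac12\min\{\eta/C_0^2,\ 1/\max\Lambda\}.
\]
Put $R=\frac12\|\cdot\|^2+h$. By Lemma~\ref{lem:glue}, this is a regularizer with all the stated analytic properties.

Suppose that $X\in\mathcal X$ and $b_\lambda\in U_{V(X)}$. Then $\hat\beta$ is at distance less than $\delta$ from $U_{V(X)}$. With $t=X\hat\beta$, optimality reads $X^\top(y-t)=\lambda\big(\hat\beta+\varepsilon X^\top\psi'(t/\varepsilon)\big)$. Multiplying by $\lambda^{-1}G^{-1}X$ gives the first equation in
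\begin{equation}\label{eq:primaleq}
y/\lambda=(\lambda^{-1}I+G^{-1})t+\varepsilon\psi'(t/\varepsilon),\qquad
J=I-\lambda^{-1}\big(\lambda^{-1}I+G^{-1}+\diag v(t/\varepsilon)\big)^{-1}.
\end{equation}
The first equation holds in a neighborhood of $y$, so the second follows by differentiation.

\paragraph{The dual construction (Theorem~\ref{thm:dual}).}
For $X\in\mathcal X$, the number $m_\lambda(V)=\E[\|b_\lambda\|^2\mid X]^{1/2}$ depends on $X$ only through $V=V(X)$. Let $(g_j,e_j)$ be the eigenpairs of $G$. Then
\[
\|b_\lambda\|^2=\sum_j\frac{g_j\,(e_j^\top y)^2}{(g_j+\lambda)^2},\qquad g_j\in[c_0^2,C_0^2],\qquad\E[(e_j^\top y)^2\mid X]\ge\sigma^2 .
\]
So $m_\lambda^2\le Cn$, and $m_\lambda^2-m_{\lambda'}^2\ge cn$ for $\lambda<\lambda'$ in $\Lambda$. Hence $m_\lambda-m_{\lambda'}\ge c\sqrt n$, and the sets
\[
U_{V,\lambda}=\big\{b\in U_V:\big|\|b\|-m_\lambda(V)\big|\le n^{1/4}\big\}
\]
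are at distance at least $10\delta$ from each other. Since $\|b_\lambda\|$ is a $C$-Lipschitz function of $z$, its conditional variance is bounded. So w.h.p.\ $b_\lambda\in U_{V(X),\lambda}$.

Attach to $U_{V,\lambda}$ the matrix $A=G^{-1}X$, which has norm at most $1/c_0$, and a profile $\psi_\lambda$ with
\[
\psi_\lambda''\ge-v_1,\qquad v_1=\tfrac12\min\{c_0^2,\ \min\Lambda\}.
\]
The profiles do not depend on $n$ and will be chosen at the end. By Lemma~\ref{lem:glue}, $F=\frac12\|\cdot\|^2+h$ satisfies $\frac13I\preceq\nabla^2F\preceq CI$. Put $R=F^*$. Then $\nabla R=(\nabla F)^{-1}$, so
\[
\nabla R(\beta)-\beta=-\nabla h(\nabla R(\beta)),\qquad\nabla^2R(\beta)=\big[\nabla^2F(\nabla R(\beta))\big]^{-1}.
\]
Thus $R$ is a regularizer with the stated analytic properties.

Suppose that $X\in\mathcal X$ and $b_\lambda\in U_{V(X),\lambda}$. Put $u=\theta/\lambda$. The point $w=X^\top u=\nabla R(\hat\beta)$ is within $2\delta e^{-n/2}$ of $b_\lambda$, and $Aw=u$. Hence $\hat\beta=\nabla F(w)=X^\top u+\varepsilon A^\top\psi_\lambda'(u/\varepsilon)$. Substituting this into $y=\theta+X\hat\beta$ and using $XA^\top=I$ gives \eqref{eq:dualeq} with $\psi=\psi_\lambda$.

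\subsection{The Law of the Phases}
Fix $\lambda\in\Lambda$ and $X\in\mathcal X$. Both \eqref{eq:dualeq} and \eqref{eq:primaleq} have the form
\begin{equation}\label{eq:model}
\bar y=Bt+\varepsilon\psi'(t/\varepsilon),
\end{equation}
with $(\bar y,B)=(y,\lambda I+G)$ and $(\bar y,B)=(y/\lambda,\lambda^{-1}I+G^{-1})$ respectively. In both cases $cI\preceq B\preceq Cn^4I$, and $B+\diag v(\omega)\succeq cI$ for all $\omega\in\R^n$. The right side of \eqref{eq:model} is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\R^n$. For every $y$, let $t$ solve \eqref{eq:model}, and write $t/\varepsilon=k+\omega$ with $k\in\mathbb Z^n$ and $\omega\in[0,1)^n$.

\begin{lemma}\label{lem:phase}
Given $X\in\mathcal X$, let $y^\circ$ have the same law as $y$. Let $\omega^\circ$ be independent of $y^\circ$, with density $\det(B+\diag v(\omega))/\det B$ on $[0,1)^n$. There is a coupling under which $\omega=\omega^\circ$ and $\|y-y^\circ\|\le e^{-n/2}$ with probability $1-o(1)$, uniformly in $X$.
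\end{lemma}
\begin{proof}
The determinant is affine in each $v(\omega_i)$ and $\int_0^1v=0$, so the stated function is a probability density. Let $f$ be the Gaussian density of $\bar y$, and put $k^\circ=\lfloor B^{-1}\bar y^\circ/\varepsilon\rfloor$. On $\mathbb Z^n\times[0,1)^n$, the pairs $(k,\omega)$ and $(k^\circ,\omega^\circ)$ have densities equal to $\varepsilon^n\det(B+\diag v(\omega))$ multiplied by
\[
f\big(\varepsilon B(k+\omega)+\varepsilon\psi'(\omega)\big)
\qquad\text{and}\qquad
\int_{[0,1)^n}f\big(\varepsilon B(k+\omega')\big)\,d\omega'
\]
respectively. All the arguments of $f$ lie within $Cn^5\varepsilon$ of $\varepsilon Bk$. If $\|\varepsilon Bk\|\le n$, then $\|\nabla\log f\|\le Cn$ on that ball, so the ratio of the two densities is $1+O(n^6\varepsilon)$. Also $\|\varepsilon Bk^\circ\|\le n$ with probability $1-o(1)$. The total variation distance between the two pairs therefore tends to $0$. When the pairs coincide, $\|y-y^\circ\|\le Cn^5\varepsilon$.
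\end{proof}

Define functions $\varphi$ and $d$ on $[0,1)$ by
\[
(\varphi,d)=\Big(1+\frac v\lambda,\ \frac1{\lambda+v}\Big)\ \text{ in the dual case},\qquad
(\varphi,d)=\Big(1,\ \frac1\lambda+v\Big)\ \text{ in the primal case}.
\]
In both cases $\varphi$ is a probability density, $c\le d\le C$, and $\int_0^1\varphi\,d=1/\lambda$. Write $d_i=d(\omega_i)$. By Sylvester's determinant identity, the density in Lemma~\ref{lem:phase} equals
\begin{equation}\label{eq:tilt}
\prod_i\varphi(\omega_i)\cdot\frac{\det\big(I+\sum_id_ix_ix_i^\top\big)}{\det(I+X^\top X/\lambda)} .
\end{equation}
This is a probability density for every $X$, since the numerator is affine in each $d_i$. Let $a=a(\lambda)\in(0,\gamma)$ be the solution of $a+a/(\lambda+a)=\gamma$, and put
\[
q_i=x_i^\top\Big(I+\sum_{j\ne i}d_jx_jx_j^\top\Big)^{-1}x_i,\qquad
\tilde\varphi=\varphi\,\frac{1+ad}{1+a/\lambda}.
\]
Let $q_i^0$ be the value of $q_i$ when $d\equiv1/\lambda$.

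\begin{lemma}\label{lem:tilt}
Given $X$, let $\omega$ have density \eqref{eq:tilt}. The following limits hold in probability.
\begin{enumerate}
\item[(i)] $\frac1n\sum_i(q_i-a)^2\to0$, and likewise for $q_i^0$.
\item[(ii)] Let $g$ be a bounded function. Let $w_i\ge0$ be independent of $\omega$ given $X$, with $\sum_iw_i^2=O_P(n)$. Then $\frac1n\sum_iw_i\big(g(\omega_i)-\int_0^1g\tilde\varphi\big)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q=(I+\sum_jd_jx_jx_j^\top)^{-1}$, let $Q_i$ be the same matrix without the $i$th term, and put $\bar a=\tr Q/n$. The ratio of determinants in \eqref{eq:tilt} equals the corresponding ratio without observation $i$, multiplied by $(1+d_iq_i)/(1+q_i^0/\lambda)$. This factor is at most $C$, because $q_i\le\|x_i\|^2\le K^2p/n$. So the law of $(X,\omega)$ is at most $C$ times a probability law under which $x_i$ has its original distribution and is independent of $Q_i$. Under that law,
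\[
\E\big(x_i^\top Q_ix_i-\tr Q_i/n\big)^2\le C\,\E\|Q_i\|_F^2/n^2\le C/n .
\]
Since $|\tr Q_i-\tr Q|\le1$, we get $\E(q_i-\bar a)^2\le C/n$ under the original law.

By the Sherman--Morrison formula, $p-\tr Q=\sum_id_ix_i^\top Qx_i=\sum_id_iq_i/(1+d_iq_i)$. Therefore
\begin{equation}\label{eq:fixed}
H(\bar a)=\gamma+o_P(1),\qquad\text{where }H(s)=s+\frac1n\sum_i\frac{d_is}{1+d_is}\text{ and }H'\ge1\text{ on }[0,\infty).
\end{equation}
When $d\equiv1/\lambda$ we have $H(a)=\gamma$. This proves (i) for $q_i^0$.

Put $N=X(I+X^\top X/\lambda)^{-1}X^\top$, $e=d-1/\lambda$ and $e_i=e(\omega_i)$. The ratio in \eqref{eq:tilt} equals $\det(I+\diag(e_1,\dots,e_n)N)$, and integrating out $\omega_j$ replaces $e_j$ by $0$. So $\omega_i$ has conditional density $\varphi\,(1+eN_{ii})$, and for $i\ne j$ the pair $(\omega_i,\omega_j)$ has conditional density
\[
\varphi(\omega_i)\varphi(\omega_j)\big[(1+e_iN_{ii})(1+e_jN_{jj})-e_ie_jN_{ij}^2\big].
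\]
The conditional covariance of $g(\omega_i)$ and $g(\omega_j)$ is thus $-N_{ij}^2(\int ge\varphi)^2\le0$. Given $X$ and the weights, the variance of $\frac1n\sum_iw_ig(\omega_i)$ is at most $Cn^{-2}\sum_iw_i^2=o_P(1)$.

For the mean, note that $N_{ii}=q_i^0/(1+q_i^0/\lambda)$ and $\varphi\,\big(1+ea/(1+a/\lambda)\big)=\tilde\varphi$. Hence $|\E[g(\omega_i)\mid X]-\int g\tilde\varphi|\le C|q_i^0-a|$. Now (ii) follows from the Cauchy--Schwarz inequality.

Finally, apply (ii) with $w_i=1$ and $g=ad/(1+ad)$. This gives
\[
H(a)\to a+\frac{a\int\varphi\,d}{1+a/\lambda}=\gamma .
\]
By \eqref{eq:fixed}, $\bar a\to a$, which proves (i) for $q_i$.
\end{proof}

\subsection{The Limit of ALO}
Couple the variables as in Lemma~\ref{lem:phase}. For $X\notin\mathcal X$, draw $\omega^\circ$ from \eqref{eq:tilt} independently of $y^\circ$. Compute $d_i$ and $q_i$ from $\omega^\circ$. Let $\theta^\circ=\lambda(G+\lambda I)^{-1}y^\circ$ be the ridge residual for $y^\circ$. W.h.p.,
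\[
\omega=\omega^\circ,\qquad\|\theta-\theta^\circ\|\le Ce^{-n/2},\qquad c\le\|\theta^\circ\|^2/n\le C .
\]
Lemma~\ref{lem:res}, applied to ridge regression, gives $\sum_i(\theta_i^\circ)^4=O_P(n)$.

The leave-one-out residuals of ridge regression are its residuals multiplied by $1+q_i^0/\lambda$. By \eqref{eq:close}, they differ from the $r_i$ by at most $Ce^{-n/2}$. Lemma~\ref{lem:tilt}(i) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:loo}
\loo_\lambda=(1+a/\lambda)^2\,\|\theta^\circ\|^2/n+o_P(1).
\end{equation}

Let $\Delta=\diag(d_1,\dots,d_n)$. In the dual case, \eqref{eq:dualeq} reads $J=\lambda(\Delta^{-1}+G)^{-1}=\lambda(\Delta-\Delta XQX^\top\Delta)$. In the primal case, \eqref{eq:primaleq} reads $J=I-\lambda^{-1}(\Delta+G^{-1})^{-1}=I-\lambda^{-1}XQX^\top$. Since $x_i^\top Qx_i=q_i/(1+d_iq_i)$, we find that w.h.p.\ $1/J_{ii}=\Gamma(\omega_i^\circ,q_i)$ for all $i$, where
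\[
\Gamma(\cdot,q)=\frac{\lambda+v+q}\lambda\quad\text{(dual)},\qquad
\Gamma(\cdot,q)=\frac{1+dq}{1+vq}\quad\text{(primal)}.
\]
In both cases $\Gamma$ is bounded and Lipschitz in $q\in[0,C_0^2]$. This interval contains $a$ and, w.h.p., every $q_i$. We replace $q_i$ by $a$ using Lemma~\ref{lem:tilt}(i), and then apply Lemma~\ref{lem:tilt}(ii) with $w_i=(\theta_i^\circ)^2$. The result is
\[
\alo_\lambda=\frac{\|\theta^\circ\|^2}n\int_0^1\Gamma(\cdot,a)^2\,\tilde\varphi+o_P(1).
\]
It remains to divide by \eqref{eq:loo}.

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
In the dual case, $\tilde\varphi=\Gamma(\cdot,a)/(1+a/\lambda)=1+v/(\lambda+a)$. So
\[
\frac{\alo_\lambda}{\loo_\lambda}\to\int_0^1\Big(1+\frac{v(s)}{\lambda+a}\Big)^3ds .
\]
Take $v=t\,v_1(f-1)$, where $t\in[0,1]$ and $f\ge0$ is smooth, even and $1$-periodic with $\int_0^1f=1$. Then $v\ge-v_1$, as required. The limit is continuous in $t$ and equals $1$ at $t=0$. At $t=1$ it is at least $v_1^3(\lambda+a)^{-3}\int f^3$, which exceeds $\rho(\lambda)$ if $f$ is concentrated enough. Some $t$ therefore gives exactly $\rho(\lambda)$. Choose $\psi_\lambda$ in this way for each $\lambda\in\Lambda$.
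\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:primal}]
Put $b=a/\lambda$ and $f(x)=(x+b)^3/x^2=x+3b+3b^2/x+b^3/x^2$. In the primal case,
\[
\frac{\alo_\lambda}{\loo_\lambda}\to\rho(\lambda):=\frac1{f(1)}\int_0^1f\big(1+av(s)\big)\,ds .
\]
The function $f$ is strictly convex on $(0,\infty)$. The function $1+av$ is at least $\frac12$, is not constant, and has mean $1$. Jensen's inequality gives $\rho(\lambda)>1$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:pos} and~\ref{thm:onesided}}\label{app:pos}
Recall that $\lambda$ is absorbed into $R$ and that $E$ is the event of Appendix~\ref{app:aux}. For a positive semidefinite $p\times p$ matrix $M$ and an $n\times n$ matrix $J$, put
\[
J_M(X)=(I+XMX^\top)^{-1},\qquad\dev(J)=\frac1n\sum_i\Big|J_{ii}-\frac{\tr J}n\Big| .
\]

\subsection{Concentration of the Diagonal}
\begin{lemma}\label{lem:flat}
If $M$ is deterministic and $\|M\|\le C$, then $\PP(\dev(J_M(X))>\eta)\le C'2^ne^{-c\eta^2n^2}$ for all $\eta>0$.
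\end{lemma}
\begin{proof}
For $s\in\{\pm1\}^n$ with average $\bar s$, let $S=\diag(s)-\bar sI$ and $f_s(X)=\tr(SJ_M(X))$. Then $n\dev(J_M(X))=\max_sf_s(X)$. The rows of $X$ are exchangeable and $\tr S=0$, so $\E f_s=0$. The matrix $J_M(X)$ is the upper left block of $(I-\Omega(X))^{-1}$, where
\[
\Omega(X)=\begin{pmatrix}0&XM^{1/2}\\-M^{1/2}X^\top&0\end{pmatrix}.
\]
The matrix $\Omega(X)$ is linear in $X$ and skew-symmetric, so $\|(I-\Omega(X))^{-1}\|\le1$. Differentiating the inverse in a direction $\Delta$ gives
\[
|\partial_\Delta f_s|\le\|S\|_F\|\Omega(\Delta)\|_F\le C\sqrt n\,\|\Delta\|_F,\qquad
|\partial^2_\Delta f_s|\le2\|S\|\,\|\Omega(\Delta)\|_F^2\le C\|\Delta\|_F^2 .
\]
So $f_s$ is the difference of the convex functions $f_s+C\|X\|_F^2$ and $C\|X\|_F^2$. Both are $O(\sqrt n)$-Lipschitz on the cube $[-K/\sqrt n,K/\sqrt n]^{n\times p}$, and hence $O(1)$-Lipschitz as functions of $\sqrt n\,X/K$. By (F3), $\PP(f_s>\eta n)\le Ce^{-c\eta^2n^2}$. Take a union bound over $s$.
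\end{proof}

\begin{lemma}\label{lem:transfer}
Let $M(\cdot)$ be a deterministic measurable map from $\R^p$ to positive semidefinite matrices of norm at most $C$. Let $w$ be a random vector with $\|w\|\le n$ w.h.p. Suppose that on $E$ its conditional density given $X$ is at most $e^{o(n^2)}$. Then $\dev(J_{M(w)}(X))\to0$ in probability.
\end{lemma}
\begin{proof}
By Fubini's theorem and Lemma~\ref{lem:flat},
\begin{align*}
\PP\big(E,\ \|w\|\le n,\ \dev(J_{M(w)}(X))>\eta\big)
&\le e^{o(n^2)}\int_{\|w'\|\le n}\PP\big(\dev(J_{M(w')}(X))>\eta\big)\,dw'\\
&\le e^{o(n^2)}\,(2n)^p\,C'2^ne^{-c\eta^2n^2}\to0 .\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:cases}
In each case of Theorem~\ref{thm:pos}, $\dev(J)\to0$ in probability.
\end{lemma}
\begin{proof}
Work on $E$. A $C$-Lipschitz map $\Phi$ of $\R^k$ multiplies volumes by at most $C^k$. So if $\Phi(w)$ has density at most $\Theta$, then $w$ has density at most $C^k\Theta$. We use this in all three cases.

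\emph{Case (a).} Put $\nu=0$ if $\mu>0$, and otherwise fix $\nu\in(0,c_1)$. Let $F=(R+\frac\nu2\|\cdot\|^2)^*$, whose gradient is $(\mu+\nu)^{-1}$-Lipschitz. Let $M=\nabla^2F$ where $\nabla F$ is differentiable, and $M=0$ on the remaining null set. The vector $w=X^\top\theta+\nu\hat\beta$ satisfies $\|w\|\le C\|y\|$ and
\[
\hat\beta=\nabla F(w),\qquad X^\top y=w+(X^\top X-\nu I)\nabla F(w).
\]
Since $p\le n$ and $s_{\min}(X)\ge n^{-2}$, the vector $X^\top y$ has conditional density at most $(Cn^2)^p$. So $w$ has conditional density at most $(C_\nu n^2)^p=e^{o(n^2)}$, and Lemma~\ref{lem:transfer} applies.

In particular, $\nabla F$ is almost surely differentiable at $w$. Differentiating the display in $y$ and writing $Y=XM(w)^{1/2}$ gives
\[
I-J=Y\big(I+Y^\top Y-\nu M(w)\big)^{-1}Y^\top .
\]
If $\nu=0$, then $J=J_{M(w)}(X)$. Otherwise $X^\top X\succeq c_1I$, so $0\preceq\nu M(w)\preceq(\nu/c_1)Y^\top Y$. This gives $\|J-J_{M(w)}(X)\|\le\nu/(c_1-\nu)$. Let $n\to\infty$ and then $\nu\to0$.

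\emph{Case (b).} If $\nabla^2R$ is $L$-Lipschitz, then $\nabla^2R^*=(\nabla^2R\circ\nabla R^*)^{-1}$ is $(L/\mu^3)$-Lipschitz. So under either hypothesis $M=\nabla^2R^*$ is $CL$-Lipschitz. By \eqref{eq:dual},
\begin{equation}\label{eq:resolvent}
y=\theta+X\nabla R^*(X^\top\theta).
\end{equation}
Hence $J=J_{M(X^\top\theta)}(X)$, and $\theta$ has conditional density at most $C^n$. The vector $X^\top\theta$ then has density at most $(Cn^2)^n$ on the row space.

Given $X$, let $g$ be independent of $y$ and uniform on a centered cube of side $1/(Ln)$ in the $(p-n)$-dimensional space $\ker X$. Then $w=X^\top\theta+g$ has density at most $(Cn^2)^n(Ln)^{p-n}=e^{o(n^2)}$ on $\R^p$. Also $\|J-J_{M(w)}(X)\|\le CL\|g\|\le C/\sqrt n$. Apply Lemma~\ref{lem:transfer}.

\emph{Case (c).} Here $\nabla R^*(w)=(w-\Pi(w))/\mu$, where $\Pi$ is the projection onto the polytope $D^\top[-1,1]^m$. This map is affine on each of finitely many polyhedra that cover $\R^p$. Each linear part $M$ is $\mu^{-1}$ times the projection onto the orthogonal complement of the span of some rows of $D$. There are at most $(m+1)^p=e^{o(n^2)}$ such matrices.

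By \eqref{eq:resolvent}, $\theta$ has a density. So almost surely it lies in the interior of the preimage under $X^\top$ of one of the polyhedra, and $J=J_M(X)$ for one of these matrices. Apply Lemma~\ref{lem:flat} with a union bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}
\begin{lemma}\label{lem:integrate}
Suppose that $\dev(J)\to0$ in probability. Put $\tau=\E[\tr J\mid X]/n$, which lies in $[c,1]$ on $E$. Then
\begin{equation}\label{eq:linear}
\E\big[\one_E(\theta_1-\tau r_1)^2\big]\to0
\end{equation}
and $\E[\one_E(\tilde r_1-r_1)^2]\to0$.
\end{lemma}
\begin{proof}
By (F4), $\Var(\tr J\mid X)\le Cn$ on $E$. Exchangeability and boundedness then give $\E[\one_E|J_{11}-\tau|]\to0$. By Lemma~\ref{lem:res}, almost surely on $E$,
\[
\theta_1-\tau r_1=\int_{y_1-r_1}^{y_1}\big(J_{11}(s,y_2,\dots,y_n)-\tau\big)\,ds .
\]
Suppose that $|\sigma z_1|\le T$ and $|r_1|\le T$. Then the range of integration lies within $2T$ of $x_1^\top\beta^*$, where the conditional density of $y_1$ is at least some $c_T>0$. Hence
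\[
|\theta_1-\tau r_1|\le c_T^{-1}\,\E\big[\,|J_{11}-\tau|\ \big|\ X,y_2,\dots,y_n\big].
\]
Letting $n\to\infty$ and then $T\to\infty$ shows that $\one_E(\theta_1-\tau r_1)\to0$ in probability. The same follows for
\[
\one_E(\tilde r_1-r_1)=\one_E\,\frac{(\theta_1-\tau r_1)+(\tau-J_{11})r_1}{J_{11}} .
\]
Both variables are bounded by $C|r_1|\one_E$, which has a bounded fourth moment. So both converge in $L^2$.
\end{proof}

Lemmas~\ref{lem:cases} and~\ref{lem:integrate} and exchangeability give $\frac1n\sum_i(\tilde r_i-r_i)^2\to0$ in probability. Since $\loo_\lambda=O_P(1)$, the Cauchy--Schwarz inequality gives $\alo_\lambda-\loo_\lambda\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:onesided}}
We first show that \eqref{eq:linear} holds for every strongly convex $R$, with a suitable $\tau$. Let $F$ be the convolution of $R^*$ with $N(0,n^{-4}I)$, minus its tangent affine function at $0$. Then $F^*$ is a $\mu$-strongly convex regularizer, and $\nabla^2F$ is $Cn^2$-Lipschitz. Since $\nabla R^*(0)=0$, we also have $\sup\|\nabla F-\nabla R^*\|\le C/n$.

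The right side of \eqref{eq:resolvent} is $1$-strongly monotone in $\theta$. So, on $E$, replacing $R$ by $F^*$ changes $\theta$ and $\hat\beta=\nabla R^*(X^\top\theta)$ by $O(1/n)$. The same argument applies with an observation removed, so each $r_i$ changes by $O(1/n)$. The regularizer $F^*$ falls under case (a) when $p\le n$ and under case (b) when $p>n$. Hence \eqref{eq:linear} holds for $F^*$, and therefore for $R$, with $\tau=\tau(X)\in[c,1]$ computed from $F^*$.

From now on $\theta$, $J$ and $r_i$ refer to $R$. Let $g$ be a bounded Lipschitz function, let $f(t)=\int_0^tg$, and put
\[
W_g=\frac1n\sum_ig(\theta_i)(J_{ii}-\tau).
\]
We claim that $W_g\to0$ in probability. The sum $\sum_ig(\theta_i)J_{ii}$ is the divergence of $z\mapsto f(\theta)/\sigma$, and $\sum_ig(\theta_i)$ is $C\sqrt n$-Lipschitz in $z$. By (F4) and the Poincar\'e inequality, $\Var(W_g\mid X)\le C/n$ on $E$. Since $\partial r_i/\partial y_i=1$, Gaussian integration by parts in $z_i$ gives
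\[
\E\big[g(\theta_i)J_{ii}-\tau g(\tau r_i)\mid X\big]=\sigma^{-1}\,\E\big[z_i\big(f(\theta_i)-f(\tau r_i)\big)\mid X\big].
\]
Both $f$ and $g$ are Lipschitz, so
\[
\E\big[\one_E\,|\E[W_g\mid X]|\big]\le C\,\E\big[\one_E(\theta_1-\tau r_1)^2\big]^{1/2}\to0 .
\]
This proves the claim.

By \eqref{eq:linear}, $\loo_\lambda=\|\theta\|^2/(n\tau^2)+o_P(1)$. Taking $g=1$ gives $\tr J/n=\tau+o_P(1)$, and hence $\gcv_\lambda=\loo_\lambda+o_P(1)$.

Now take $g(t)=\min(t^2,T)$, which is at least $t^2-t^4/T$. By convexity, $J_{ii}^{-2}\ge\tau^{-2}-2\tau^{-3}(J_{ii}-\tau)$. Therefore
\[
\alo_\lambda\ge\frac1n\sum_i\frac{g(\theta_i)}{J_{ii}^2}\ge\frac{\|\theta\|^2}{n\tau^2}-\frac1{Tn\tau^2}\sum_i\theta_i^4-\frac{2W_g}{\tau^3}.
\]
By Lemma~\ref{lem:res}, $\frac1n\sum_i\theta_i^4=O_P(1)$. Let $n\to\infty$ and then $T\to\infty$. \qed

\end{document}
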